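# A Short Proof of a Strongly Quasi-Polynomial Bound for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\varepsilon>0$, we show that a linear program with $n$ variables and $m$ constraints can be solved in an expected $O(m\,n^{\varepsilon\log n})$ unit-cost arithmetic operations, whatever the size of the data. This contains the complexity bound $O(m^3n^{2\log n}\mathcal G(n))$ announced by Miller, where $\mathcal G(n)$ is the cost of solving a linear system. No nondegeneracy assumption or restriction on $m/n$ is needed. Our algorithm is not Miller's, and we do not claim the bound for his. It is a stripped-down form of the recent strongly polynomial algorithm of OpenAI. Because a quasi-polynomial bound suffices, every recursive call can start afresh, and one short induction analyzes the whole recursion.

**Key words:** Linear Programming, Arithmetic Complexity, Boosting, Randomized Algorithm

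## 1 Introduction

Our subject is the linear program (LP)

$$\max\ c^Tx\quad\text{s.t.}\quad Ax\le b, \tag{1}$$

with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Solving it means finding an optimal point, or reporting correctly that it is infeasible or unbounded.

The operation counts of the ellipsoid method [9] and of interior point methods [8] grow with the length of the data. For a long time the best general bounds in terms of $m$ and $n$ alone were subexponential. They combined the randomized methods of [7, 12] with Clarkson's sampling [1]. Miller [13, Theorem 10] announced the much smaller expected bound $O(m^3n^{2\log n}\mathcal G(n))$ for his Randomized Sequential Projection (RSP) algorithm. His recurrence does not yield this bound (see Section 5). That LP can be solved this fast is nevertheless now known, by combining [1] with the strongly polynomial algorithm of OpenAI [14] or its refinement by Li, Tang and Fang [11]. The search used in [14] builds on work of Soleymani and Farina on max-norm contractions [15]; see also [2].

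Here we give a short proof that LP has Miller's complexity, with any fixed $\varepsilon>0$ in place of the $2$ in the exponent. The plan comes from [14], for which we rely on the description in [11]. In particular, the following ideas are taken from there:

- searching for a diagonal scaling of a subspace;
- compressing magnitudes in the manner of Frank and Tardos [3], with restarts that are bounded by counting polynomials;
- searching recursively, with weighted experts that each look at a constant number of coordinates.

Our contribution is to remove the hardest part of this plan. In [11, 14] the experts' wealth passes between the levels of the recursion, and the proof has to account for these transfers throughout the tree. Here no wealth passes between calls. We make the tree shallow instead, by letting each expert look at more coordinates. The only invariant left is the weight bound familiar from boosting [4]. In addition, division with remainder replaces nearest-plane decoding, and the leaves need only Gauss–Jordan elimination and reflections. The price is that our bound is not polynomial.

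Section 2 fixes the model and lists the classical results we use; no result of [2, 11, 13, 14, 15] is assumed. Section 3 gives a deterministic feasibility test. Section 4 adds random sampling and proves the main theorem. Section 5 returns to RSP.

## 2 Background and assumptions

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

**Assumption 1 (Unit-cost arithmetic).** An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, a bit operation on auxiliary data, or, in Section 4 only, a coin toss.

Thus we cannot round an input number, or take its logarithm or a root, in one step. "Polynomial time" refers to bit operations on auxiliary rational numbers.

Besides Farkas' lemma and shortest paths, we use that a rational hyperplane arrangement in a box of fixed dimension can be triangulated in polynomial time. We also use the following three results.

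**Fact 1** ([10, Proposition 1.39]). Given $\alpha\in\mathbb Q^d$ and a rational $\eta\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^d$ and an integer $1\le r\le 2^{d(d+1)/4}\eta^{-d}$ with $\|r\alpha-v\|_\infty\le\eta$.

**Fact 2** (ellipsoid method; [6, Theorem 4.3.13]). A convex $\Lambda$-Lipschitz function on $\mathbb R^N$, given by an evaluation oracle, can be minimized over $[-R,R]^N$ to additive error $\eta$ in oracle time polynomial in $N$, $\log R$, $\log\Lambda$ and $\log(1/\eta)$.

**Fact 3** ([1]; see [5] for the lexicographic form). Suppose that $m$ linear inequalities in $k$ variables have a nonnegative solution. The lexicographically smallest such solution can be found with an expected $k^{O(1)}m$ operations and an expected $k^{O(1)}\log(2m)$ calls to a solver for the same problem on $O(k^2)$ of the inequalities. Outside these calls, the method only samples inequalities and tests the returned points against them.

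To decide whether $Ax\le b$ is feasible, put $N=m+1$ and

$$V=\{(tb-Ax,\ t):x\in\mathbb R^n,\ t\in\mathbb R\}\subseteq\mathbb R^N.$$

By Farkas' lemma, exactly one of $V$ and $V^\perp$ contains a vector $\xi\ge0$ with $\xi_N>0$. We call $\xi$ a *witness*. Its *side* is $h=+1$ if $\xi\in V$ (the feasible case), and $h=-1$ otherwise.

Let the rows of $M$ be a basis of $V$. Each column basis $B$ of $M$ gives a *tableau* $T=M_B^{-1}M$, with rows indexed by $B$. Its entries are, up to sign, ratios of minors of $M$, and

$$\xi\in V\iff \xi_j=\sum_{i\in B}T_{ij}\xi_i\ \ (j\notin B),\qquad
\xi\in V^\perp\iff \xi_i=-\sum_{j\notin B}T_{ij}\xi_j\ \ (i\in B). \tag{2}$$

We fix the parameters $H=8N$, $\delta=2^{-H}$ and $K=NH$.

## 3 The Nested Median algorithm

### 3.1 Key lemmas

The logarithm of a tableau entry can be arbitrarily large. We first replace it by a short rational number, in a way that respects inequalities with few terms. The construction is the Frank–Tardos decomposition [3], applied to logarithms.

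**Lemma 1.** *Given positive reals $g_1,\dots,g_d$, called seeds, there is a deterministic procedure that either rejects a given $g>0$, or accepts it and returns a rational $f(g)$. It uses $(N+d)^{O(1)}$ operations and has the following properties.*

1. *If $g$ is within a factor 2 of $\prod_k g_k^{\sigma_k}$ for some $\sigma\in\{-1,0,1\}^d$, then $g$ is accepted.*
2. *For any signed sum over at most $K$ accepted numbers, repetitions allowed, and any $\theta\in[-K,K]$,*
$$\sum\pm\log g\le\theta\quad\Longrightarrow\quad\sum\pm f(g)\le\theta+\delta. \tag{3}$$
3. *We have $f(1)=0$ and $|f|\le F$, for a known integer $F$ with $\log F=O((N+d)^4)$.*

*If $g$ and the seeds are rational, all numbers computed have encoding length polynomial in $N$ and in the encoding length of $g,g_1,\dots,g_d$.*

**Proof:** Put

$$\eta=\frac1{8K(d+1)},\qquad Q=2^{d^2}\eta^{-d},\qquad X=2^KQ^{d+1}/\eta,\qquad Y=X^3,\qquad F=Y^{d+1}.$$

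Start from $w^0=(\log g_1,\dots,\log g_d)$, and perform stage $k=1,2,\dots$ as long as $\|w^{k-1}\|_\infty>X$. In stage $k$, approximate $w^{k-1}/\|w^{k-1}\|_\infty$ to within $\eta/Q$ and apply Fact 1, obtaining $r\le Q$ and $v^k$. Set $\lambda_k=\|w^{k-1}\|_\infty/r$ and $w^k=w^{k-1}-\lambda_kv^k$. Then

$$\lambda_k>8K,\qquad \|v^k\|_\infty\le r,\qquad \|w^k\|_\infty\le2\eta\lambda_k .$$

Entries of $w^{k-1}$ that are integer multiples of $\lambda_k$ become zero. These include the zero entries and an entry of largest magnitude. Hence there are $s\le d$ stages.

Given $g$, let $\ell_0=\log g$. For $k=1,\dots,s$, look for the integer $\nu_k\in[-dQ,dQ]$, necessarily unique, such that

$$\ell_k=\ell_{k-1}-\nu_k\lambda_k\quad\text{satisfies}\quad|\ell_k|\le\lambda_k/(2K).$$

Reject $g$ if some $\nu_k$ does not exist or if $|\ell_s|>dX+1$. Otherwise return

$$f(g)=\sum_{k=1}^s\nu_kY^{s+1-k}+\hat\ell,$$

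where $\hat\ell$ is a dyadic approximation of $\ell_s$ with error at most $\delta/K$, taken to be $0$ when $g=1$. Property 3 is immediate.

For property 1, let $\log g=\sigma^Tw^0+\rho$ with $|\rho|\le1$. Then $\nu_k=\sigma^Tv^k$ and $\ell_k=\sigma^Tw^k+\rho$ pass all the tests, because $2\eta d\lambda_k+1\le\lambda_k/(2K)$.

For property 2, let $\mu_k$ be the corresponding signed sum of the digits $\nu_k$. If every $\mu_k$ vanishes, the two sums in (3) differ by at most $\delta$. Otherwise let $\mu_k$ be the first that does not vanish. The first sum is within $\lambda_k/2$ of $\mu_k\lambda_k$. The second is within

$$K(d^2Q+dX+2)\,Y^{s-k}\le Y^{s+1-k}/2$$

of $\mu_kY^{s+1-k}$. Both therefore have the sign of $\mu_k$ and magnitude greater than $K$, and (3) follows.

It remains to do all this without taking logarithms. Store $w^k_i$, $\lambda_k$ and $\ell_k$ as formal rational combinations of $\log g,\log g_1,\dots,\log g_d$. Each stage multiplies the common denominator by at most $Q$, and at most doubles the largest coefficient in $w$. So all numerators and denominators are $X^{O(1)}$. Every approximation and digit above is found by bisection. After clearing denominators, each comparison is between two products of powers of $2,g,g_1,\dots,g_d$ with exponents $X^{O(1)}$. Repeated squaring performs it in $O((d+1)\log X)$ operations.

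Finally, consider rational data. If $s\ge1$, some seed has encoding length at least $X$, so these powers have polynomial length. If $s=0$, we avoid them as follows. Square $2$ repeatedly until it exceeds $\max(g,1/g)$ or its exponent exceeds $dX+1$. Bisection then either rejects $g$ or finds its binary exponent and its leading $O(K)$ bits. From these, $\hat\ell$ is computed in polynomial time. ∎

Whenever a tableau entry is rejected, we will make it a new seed. The counting argument of [14] shows that this seldom happens.

**Lemma 2.** *Let $g_1,\dots,g_d$ be magnitudes of nonzero tableau entries, each rejected when its predecessors are the seeds. Then $d=O(N^2\log N)$.*

**Proof:** By property 1, any two of the $2^d$ products $\prod_{k\in I}g_k$, $I\subseteq[d]$, differ by a factor greater than 2. Each product thus exceeds the sum of all smaller ones. Hence the $2^{2^d}$ subset sums of these products are distinct.

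Write $g_k=P_k(M)/P'_k(M)$, where $P_k$ and $P'_k$ are signed minors, viewed as polynomials in at most $N^2$ variables. The polynomials $\prod_{k\in I}P_k\prod_{k\notin I}P'_k$ then have distinct subset sums as well. Each such sum has degree at most $d$ in each variable, and integer coefficients of magnitude at most $2^d(N!)^d$. Therefore

$$2^{2^d}\le\big(2^{d+1}(N!)^d+1\big)^{(d+1)^{N^2}}.$$

Taking logarithms twice gives $d\le N^2\log(d+1)+O(\log(dN))$, and the claim follows. ∎

Write $\tilde t=\operatorname{sgn}(t)\,2^{f(|t|)}$ when $|t|$ is accepted, and $\tilde 0=0$. Put $R=N(2F+H+1)$. The next lemma says that a witness survives the passage from $t$ to $\tilde t$. It is used only in the analysis.

**Lemma 3.** *Let $\xi$ be a witness with support $S$, and let $\Gamma$ be a finite set of accepted numbers. There is $a\in[-R,R]^S$ with $a_N=1$ such that, whenever $\sum_{i\in S}t_i\xi_i=0$ and all $|t_i|\in\Gamma\cup\{0\}$,*

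$$\Big|\sum_{i\in S}\tilde t_i2^{a_i}\Big|\le2N\delta\,\max_{i\in S}|\tilde t_i|2^{a_i}. \tag{4}$$

**Proof:** For all $i,k\in S$ and $g,g'\in\Gamma$ such that $\ell:=\log\frac{g\xi_i}{g'\xi_k}\le H$, impose the difference constraint

$$a_i-a_k\le\max(\ell,-H)+\delta-f(g)+f(g'). \tag{5}$$

A simple cycle of these constraints has at most $N$ arcs. Along it the $\xi_i$ cancel, so

$$\sum(\log g-\log g')=\sum\ell\le\theta:=\sum\max(\ell,-H),\qquad|\theta|\le K.$$

By (3), the right-hand sides of (5) have a nonnegative sum along the cycle. Shortest paths therefore give a solution whose entries differ by at most $(N-1)(2F+H+1)$. Translate it so that $a_N=1$.

Now take a relation with some $t_i\ne0$, and let $k$ maximize $|t_k|\xi_k$. For each $i$ with $t_i\neq 0$, compare

$$\rho_i=\frac{|t_i|\xi_i}{|t_k|\xi_k}\le1\qquad\text{and}\qquad\rho_i'=\frac{|\tilde t_i|2^{a_i}}{|\tilde t_k|2^{a_k}}.$$

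If $\rho_i\ge\delta$, then (5) applies in both directions and gives $2^{-\delta}\rho_i\le\rho_i'\le2^\delta\rho_i$. If $\rho_i<\delta$, it gives $\rho'_i\le2\delta$. In both cases $|\rho_i'-\rho_i|\le2\delta$. Since $\sum_i\operatorname{sgn}(t_i)\rho_i=0$, we obtain (4). ∎

### 3.2 The search framework

**Definition 1.** A *target* consists of a sign $h$, a nonempty set $S\subseteq[N]$ and a vector $a\in[-R,R]^S$. For $p\in\mathbb R^N$ put

$$u_i(p)=a_i-hp_i\quad(i\in S),\qquad u(p)=\max_{i\in S}u_i(p).$$

The algorithm does not know the target. It seeks a point $z$ with $u(z)\le0$; when $a_N=1$, the sign of $z_N$ is then $h$. It may call a procedure Improve, specified in Section 3.3, which is meant to satisfy

$$u(\mathrm{Improve}(p))\le u(p)-2. \tag{6}$$

Simply iterating Improve could take about $R$ calls, which is too many.

Fix an integer constant $\beta>4$, and let $q=2\beta$ and $C=[-R,R]^N$. An *expert* is an element $e=(\sigma,i_1,\dots,i_q,\alpha_1,\dots,\alpha_q)$ of

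$$E=\{\pm1\}\times[N]^q\times[-3R,R]^q.$$

It should be thought of as a guess at $h$ and at $q$ entries of $a$, up to a shift. Its *loss* is the convex function

$$\phi_e(p)=\max\{0,\ \alpha_1-\sigma p_{i_1},\ \dots,\ \alpha_q-\sigma p_{i_q}\}.$$

Give $E$ the product of counting and Lebesgue measure, so that its total mass is $W=2(4NR)^q$. Let $J$ be the least odd integer greater than $6\log(W+1)$, and let $D$ be the least odd integer with $\beta^{D/2}\ge2^DN$. Medians of vectors are taken coordinatewise.

> **Algorithm 1.** $\mathrm{Search}(p^1,\dots,p^k)$
>
> **Given:** points $p^1,\dots,p^k\in C$, where $0\le k\le D$.
>
> **If** $k=D$, apply Improve to the median of $p^1,\dots,p^D$. Truncate each coordinate of the result to $[-R,R]$, and return this point.
>
> **Else** set $w\equiv1$ on $E$ and perform $J$ rounds of steps 1–4.
>
> 1. Find $p\in C$ minimizing $\Phi(p)=\int_Ew(e)\phi_e(p)\,de$ over $C$ to within $1/J$.
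> 2. Let $z=\mathrm{Search}(p^1,\dots,p^k,p)$.
> 3. Obtain $p'$ by moving each $p_i$ a distance $\min(1,|z_i-p_i|)$ toward $z_i$.
> 4. Multiply each $w(e)$ by $1+\frac12\lfloor\phi_e(p)-\phi_e(p')\rfloor$.
>
> Return the median of the $J$ points $z$.

Each call has its own function $w$. The multipliers in step 4 lie in $\{\frac12,1,\frac32\}$. Since $p'\in C$, a round increases $\int w$ by at most $\frac12(\Phi(p)-\Phi(p'))\le1/(2J)$. So at all times

$$\int_Ew(e)\,de\le W+1. \tag{7}$$

**Theorem 1.** *Suppose that Search, started with $k=0$, returns $z$. Then $u(z)\le0$ for every target that satisfies (6) at all the calls to Improve made during the run.*

**Proof:** Fix such a target. We prove the following claim by downward induction on $k$. The theorem is the case $k=0$, $\tau=2$.

*Claim. Let $2\le\tau\le2R$, and put $\omega_i=\beta^{\,|\{l\le k\,:\,u_i(p^l)>\tau\}|}$ for $i\in S$. If $\sum_i\omega_i\le2^kN$, then the call $\mathrm{Search}(p^1,\dots,p^k)$ returns a point with $u\le\tau-2$.*

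Let $k=D$. If $u_i>\tau$ at the median, then $\omega_i>\beta^{D/2}\ge2^DN$, which is impossible. So $u\le\tau$ at the median, and $u\le\tau-2$ after Improve. Truncation preserves this, because $a_i-R\le0\le\tau-2$.

Now let $k<D$, and let $\pi$ be the probability distribution on $S$ proportional to $\omega$. In a given round, let $\tau'$ be the least number such that

$$\tau'\ge\tau\qquad\text{and}\qquad\pi\{i:u_i(p)>\tau'\}\le1/\beta.$$

Then $\tau'\le2R$. Passing from $\tau$ to $\tau'$ and appending $p$ at most doubles $\sum_i\omega_i$. By induction, therefore,

$$u(z)\le\tau'-2. \tag{8}$$

Call the round *good* if $\tau'=\tau$, and *bad* otherwise. It suffices to show that more than half of the rounds are good, since the median of the points $z$ then has $u_i\le\tau-2$ for every $i\in S$.

Choose a random expert $e$, the same for all rounds. Take $\sigma=h$, draw $i_1,\dots,i_q$ from $\pi$, and draw $\alpha_j$ uniformly from $a_{i_j}-\tau+[1,2]$, independently for different $j$. Step 3 gives $u_i(p')\le\max\{u_i(p)-1,\ u_i(z)\}$. Together with (8), this yields

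$$\phi_e(p')\le\max\{\phi_e(p)-1,\ \tau'-\tau\}. \tag{9}$$

In a good round, (9) shows that $w(e)$ does not decrease.

In a bad round, the minimality of $\tau'$ gives $\pi\{i:u_i(p)\ge\tau'\}>1/\beta$. So with probability at least $1-(1-1/\beta)^{2\beta}>0.86$, some $i_j$ lies in this set. In that event $\phi_e(p)\ge\tau'-\tau+1$, and by (9) the weight $w(e)$ is multiplied by $3/2$. A bad round thus raises $\mathbb E\log w(e)$ by at least $0.86\log\frac32-0.14>\frac13$.

The distribution of $e$ has density at most 1 on $E$. By Jensen's inequality and (7),

$$\mathbb E\log w(e)\le\log\mathbb E\,w(e)\le\log(W+1).$$

Hence there are at most $3\log(W+1)<J/2$ bad rounds. ∎

The target in Theorem 1 may be chosen after the run. This will allow us to obtain it from Lemma 3.

### 3.3 The Improve procedure

For a tableau $T$ and a point $p$, define the scaled matrix $\bar T_{ij}=\tilde T_{ij}\,2^{p_i-p_j}$. Its entries are stored and compared by their signs and exponents.

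> **Algorithm 2.** $\mathrm{Improve}(p)$
>
> Repeat steps 1–3 exactly $36N(N+2)$ times, and then return $p$.
>
> 1. Start from a fixed tableau. In each row in turn, pivot on an entry that maximizes $|\bar T_{ij}|$ in that row.
> 2. Approximate the final $\bar T$ entrywise, to within $\delta$, by a dyadic matrix $\hat T$ with the same identity columns. Let $\Pi$ be the orthogonal projection onto the row space $U$ of $\hat T$.
> 3. Round $2(2\Pi-I)\mathbf 1$ to a nearest integer vector $v$. Replace $p$ by $p+v/(18N)$.
>
> The procedure of Lemma 1 is applied to the magnitude of every nonzero entry of every tableau met. If it rejects one, the whole search is aborted.

**Lemma 4.** *Whenever step 1 is completed, all entries of $\bar T$ have magnitude at most $4^N$.*

**Proof:** A pivot on $(i,j)$ produces the entries $T'_{jl}=T_{il}/T_{ij}$ in the pivot row, and $T'_{kl}=T_{kl}-T_{kj}T_{il}/T_{ij}$ in the other rows. A difference has magnitude at most twice that of its larger term. Apply (3) to these relations, noting that the factors involving $p$ match on the two sides. As $|\bar T_{il}|\le|\bar T_{ij}|$, we get

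$$|\bar T'_{jl}|\le2,\qquad|\bar T'_{kl}|\le4\max\{|\bar T_{kl}|,|\bar T_{kj}|\}.$$

Each row is thus bounded by 2 after its own pivot, and each later pivot multiplies its bound by at most 4. ∎

**Lemma 5.** *Suppose that a search is not aborted. Then there is a target that satisfies (6) at every call to Improve, has $a_N=1$, and has $h$ equal to the side of a witness.*

**Proof:** Take a witness $\xi$ with side $h$ and support $S$. Take $a$ from Lemma 3, where $\Gamma$ is the set of numbers accepted during the search; note that $1\in\Gamma$.

Consider one repetition of steps 1–3. Put $y_i=2^{u_i(p)}$ for $i\in S$ and $y_i=0$ otherwise, and let $\Psi=\sum_iy_i$. Apply (4) to each equation in (2) for the side $h$. Multiply the result by $2^{-p_j}$ if $h=1$, and by $2^{p_i}$ if $h=-1$. By Lemma 4, $y$ satisfies the corresponding equation for $\bar T$ with error at most $2N4^N\delta\Psi$. It therefore satisfies the equation for $\hat T$ with error at most $3N4^N\delta\Psi$.

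These errors can be removed by changing the coordinates on the left-hand sides of the equations. So $y$ is within Euclidean distance

$$3N^24^N\delta\Psi\le\Psi/(8N)$$

of $U$ if $h=1$, and of $U^\perp$ if $h=-1$. The symmetric orthogonal matrix $h(2\Pi-I)$ fixes this subspace pointwise. Consequently

$$\mathbf 1^Th(2\Pi-I)y\ge\Psi-2\sqrt N\,\frac{\Psi}{8N}\ge\frac34\Psi.$$

Allowing for the rounding in step 3, we have $h\,v^Ty\ge\Psi$ and $v_i^2\le9N$ for all $i$.

Let $\gamma=1/(18N)$. Since $2^{-t}\le1-t\ln2+t^2/2$ for $|t|\le1$, the new value of $\Psi$ is

$$\sum_iy_i2^{-h\gamma v_i}\le\big(1-\gamma\ln2+\gamma/4\big)\Psi\le2^{-\gamma/2}\Psi.$$

Over all repetitions, $\log\Psi$ falls by at least $N+2$. As $u(p)\le\log\Psi\le u(p)+\log N$, this proves (6). ∎

### 3.4 Worst-case complexity

> **Algorithm 3.** The Nested Median algorithm
>
> **Given:** a system $Ax\le b$. Compute $M$, and start with no seeds.
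>
> 1. Set up $f$ and $R$ for the current seeds, and run Search with $k=0$.
> 2. If a number is rejected, append it to the seeds and go back to step 1.
> 3. Otherwise let $z$ be the output. Report "feasible" if and only if $z_N>0$.

**Theorem 2.** *Fix $\varepsilon>0$. Given at most $m$ linear inequalities in at most $m$ variables, one can deterministically find a solution, or decide that none exists, in $O(m^{\varepsilon\log m})$ operations. On rational input, all numbers computed have polynomial encoding length.*

**Proof:** By Lemma 2, Algorithm 3 restarts $O(N^2\log N)$ times. For the last search, Lemma 5 and Theorem 1 give $1-hz_N\le0$. The answer is therefore correct.

Lemmas 1 and 2 give $\log R=O(N^9)$, so $J\le N^{10}$ once $N$ is large in terms of $\beta$. Also $D\le2\log N/\log(\beta/4)+2$. The number of recursive calls in one search is thus at most

$$2J^D\le2N^{20\log N/\log(\beta/4)+20}.$$

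We check that the work within each call is polynomial in $N$ for fixed $\beta$. For Improve this follows from Lemmas 1 and 4, since entries of $\bar T$ smaller than $\delta$ can be replaced by zero.

For Algorithm 1, represent $w$ by the list of earlier pairs $(p,p')$ of the same call. Fix one of the $2N^q$ choices of $(\sigma,i_1,\dots,i_q)$. As functions of $\alpha$, the weight $w(e)$ is constant and the loss $\phi_e(p)$ is affine on each cell of an arrangement of $O(q^2J)$ rational hyperplanes. The dimension $q$ is fixed, so triangulating the cells evaluates $\Phi(p)$ exactly in polynomial time. By (7), $\Phi$ is $(W+1)$-Lipschitz in the maximum norm. Hence Fact 2 implements step 1, and its output can be taken on a fixed grid with $O(\log(JW))$ bits per coordinate. Improve only adds multiples of $1/(18N)$, and medians only select coordinates. All points therefore have encoding length polynomial in $N$.

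The feasibility test thus takes $N^{20\log N/\log(\beta/4)+O_\beta(1)}$ operations. The input is handled only through Gaussian elimination and Lemma 1, which gives the statement about encoding lengths.

To find a solution of a feasible system, go through the inequalities once, turning each into an equation if the system remains feasible. Every solution of the resulting equations satisfies the remaining inequalities. Otherwise, moving toward it from a solution of the final system would make one of those inequalities tight at a feasible point, and that inequality would have been turned into an equation. So $m$ further tests and one Gaussian elimination suffice. Choosing $\beta$ with $20/\log(\beta/4)<\varepsilon$ completes the proof. ∎

## 4 Randomizing the algorithm

Random sampling is needed only to make the dependence on $m$ linear.

**Theorem 3.** *For every fixed $\varepsilon>0$, there is a randomized algorithm that solves every linear program (1) in an expected $O(m\,n^{\varepsilon\log n})$ operations, counted as in Assumption 1. Its answer is always correct. On rational input, all numbers computed have polynomial encoding length.*

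**Proof:** We reduce (1) to two problems of the kind in Fact 3. Write $x=x^+-x^-$.

First find the lexicographically smallest $(t,x^+,x^-)\ge0$ with $Ax\le b+t\mathbf 1$. If $t>0$, then (1) is infeasible. Otherwise we have a feasible point $x^0$.

Next find the lexicographically smallest $(s,t,x^+,x^-)\ge0$ with

$$Ax\le t(b-Ax^0),\qquad c^Tx+s\ge1.$$

This system has the solution $(1,0,0,0)$. Moreover, a feasible point $x'$ of (1) with $c^T(x'-x^0)=\Delta>0$ gives a solution with $s=0$, $t=1/\Delta$ and $x=(x'-x^0)/\Delta$. The smallest solution therefore settles (1):

- If $s>0$, then $x^0$ is optimal.
- If $s=t=0$, then $x$ is an improving ray and (1) is unbounded.
- If $s=0<t$, then $x^0+x/t$ is feasible and improves on $x^0$ by at least $1/t$. Since $1/t\ge\Delta$ for every $x'$ as above, it is optimal.

Both problems have $O(n)$ variables. Fact 3 reduces them, with an expected $n^{O(1)}m$ operations, to an expected $n^{O(1)}\log(2m)$ subproblems with $O(n^2)$ inequalities each.

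Solve a subproblem by minimizing its variables one after another, fixing each at its minimum. Each of these programs is feasible and bounded. It is therefore solved by any solution of the system formed by its primal constraints, its dual constraints, and equality of the two objectives. That system has $O(n^2)$ variables and inequalities. Theorem 2, with $\varepsilon/5$ in place of $\varepsilon$, solves it in $O(n^{(4\varepsilon/5)\log n+O(1)})$ operations. The remaining polynomial factors in $n$ are absorbed in $n^{\varepsilon\log n}$.

The values fixed along the way are coordinates of a vertex of the subproblem. On rational input, they and all other numbers thus have polynomial encoding length. ∎

**Corollary 1.** *Under Assumption 1, every linear program can be solved in expected time $O(m\,n^{2\log n})$, and hence in expected time $O(m^3n^{2\log n}\mathcal G(n))$.*

**Proof:** Take $\varepsilon=2$. ∎

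The bound $O\big((m-\kappa)\,n^{(m-\kappa)(\log n)/n}\,n\,\mathcal G(n)\big)$ of [13, Theorem 9], where $\kappa$ is a fixed threshold, is attained as well. If $m\ge n$ and $m>\kappa$, then $m-\kappa\ge m/(\kappa+1)$, so we may take $\varepsilon=1/(\kappa+1)$.

## 5 Conclusion

We have obtained the complexity bound of [13] for all linear programs, without an interior starting point, a bound on the objective, or nondegeneracy. We have not shown that RSP itself attains it, and the recurrence in [13, Section 4.1] cannot show this. With threshold 2 and $s=m-n-3$, that recurrence reads

$$r(n,s)=1+r(n-1,s)+\frac1n\sum_{0\le s'<s}r(n,s')\qquad(n>2,\ 0\le s\le n).$$

Expand it from $(n,n/2)$ for large even $n$. Keep only the terms that use the last summand once at each of $k$ distinct dimensions in $(n/2,n]$. This gives

$$r(n,n/2)\ge\binom{n/2}{k}^2n^{-k}\ge\Big(\frac{n}{4k^2}\Big)^k,$$

which is $2^{\Omega(\sqrt n)}$ for $k=\lfloor\sqrt n/3\rfloor$. This is a lower bound on the recurrence only. We leave the true running time of RSP unresolved.
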